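\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\eout}{\varepsilon_{\mathrm{out}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Approximation guarantees for constraint dissolving methods\\ on the rank-one formulation of MAXCUT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
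\maketitle

\begin{abstract}
Constraint dissolving methods compute good cuts from the rank-one formulation of MAXCUT, but their theory certifies only Mordukhovich stationarity, which every cut satisfies. We prove worst-case guarantees for all graphs with nonnegative weights. We assume that the subproblems are solved to approximate second-order stationarity by a descent method, and that the starting point and the parameters are suitably chosen. With a standard rational dissolving mapping and rescaled, degree-weighted constraints, the method returns a cut of at least $0.69$ times the maximum weight. For this mapping, no choice of parameters guarantees $0.791$ for all runs from the origin. We then construct, for every ratio below the Goemans--Williamson constant $0.878\ldots$, a smooth dissolving mapping with which the same method attains that ratio, after at most two isolated vertices have been added. This mapping depends on the graph only through the number of vertices and stays fixed during the run, although its constants are large. In both cases the iterates become feasible to a prescribed accuracy after polynomially many steps. No semidefinite program is solved and no randomized rounding is performed.
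\end{abstract}

\section{Introduction}

We study the MAXCUT problem in its formulation with a geometric constraint:
\begin{equation}\label{Eq:P}\tag{P}
\begin{aligned}
\min_{W\in\mathbb S^n}\quad & f(W):=\frac14\sum_{i,j}a_{ij}\,(W_{ii}+2W_{ij}+W_{jj})\\
\text{s.t.}\quad & G(W)=0,\quad W\in D:=\{ww^\top : w\in\R^n\}.
\end{aligned}
\end{equation}
The edge weights satisfy $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$ and $\sum_{i,j}a_{ij}=1$. The component $G_i$ is a smooth function of $W_{ii}\geq0$ whose only zero is a simple zero at $1$, as in $G(W)=\diag(W)-e$. The feasible points are the matrices $zz^\top$ with $z\in\{\pm1\}^n$, and $f(zz^\top)$ equals
\[
U(z):=\frac12\sum_{i,j}a_{ij}(1+z_iz_j).
\]
Thus $1-U(z)$ is the fraction of the total weight that $z$ cuts. The semidefinite relaxation has the value
\begin{equation}\label{eq:sdp}
\nu:=\min\{f(X): X\succeq0,\ \diag(X)=e\}\in[0,\tfrac12],
\end{equation}
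so no cut has weight above $1-\nu$.

Problem \eqref{Eq:P} is a standard test for penalty-type methods that keep a nonconvex set $D$ in their subproblems, such as the augmented Lagrangian method of \cite{JKMW}. Constraint dissolving methods minimize $f(\A(W))+\frac\beta2\|G(W)\|^2$ over $D$, where the mapping $\A$ fixes the feasible points. They were developed for manifolds in \cite{XLT}, for equality constraints over convex sets in \cite{XTWT}, and for nonconvex sets in \cite{JLSS,LSJ,BR}. Liu, Shen and Jia \cite{LSJ} report that their method, started from the relaxation, reaches on average $97\%$ of the optimal cut on a benchmark collection. Their theory does not explain this. Every feasible point of \eqref{Eq:P}, including the empty cut, is M-stationary. Moreover, the constraint qualification behind their feasibility result fails at $W=0$. It is therefore natural to ask whether the method guarantees a good cut, and whether the answer depends on $\A$.

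The benchmark is the ratio
\[
\alpha:=\min_{-1\le r<1}\frac{2\arccos r}{\pi(1-r)}=0.878\ldots
\]
of Goemans and Williamson \cite{GW}. It cannot be improved relative to $1-\nu$ \cite{FS}. Improving it relative to the maximum cut is NP-hard under the unique games conjecture \cite{KKMO}, and unconditionally according to the recent preprint \cite{OAI}. The known guarantees for local optimization need a higher rank or the relaxation itself. Mei et al.\ \cite{MMMO} obtain the ratio $\alpha(1-1/(k-1))$ by randomly rounding a local optimum of the rank-$k$ problem, where $k\ge3$. Tsikouras et al.\ \cite{TPMT} derandomize the rounding of a given solution of \eqref{eq:sdp} through second-order stationary points. Among methods that avoid the relaxation, recursive spectral partitioning attains $0.614$ \cite{Trevisan,Soto}, and a ratio of $0.502$ is reported for a quadratic programming approach in \cite{Steinerberger}. We know of no earlier ratio above $1/2$ for a penalty-type method on \eqref{Eq:P}.

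We keep the outer loop of \cite[Algorithm~1]{LSJ} and ask the inner solver for descent and approximate second-order stationarity. Our contributions are the following.
\begin{itemize}
\item For the standard mapping $w_i\mapsto 2w_i/(1+w_i^2)$, with rescaled and degree-weighted constraints and suitable parameters, the method started at the origin returns a cut of weight at least $0.69(1-\nu)$. Three values of the penalty parameter already give $0.63(1-\nu)$. See Theorem~\ref{thm:standard}.
\item However slowly the penalty parameter grows, this mapping admits a run whose cut is below $0.791$ times the maximum. See Proposition~\ref{prop:upper}.
\item For every $\alpha'<\alpha$ there is a fixed smooth dissolving mapping, independent of the weights, for which the method with a prescribed start and prescribed parameters returns a cut of weight at least $\alpha'(1-\nu)$. Here $G(W)=\diag(W)-e$, and at most two isolated vertices are added. Above an explicit threshold for $\beta$, all second-order stationary points are feasible. See Theorem~\ref{thm:optimal}.
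\end{itemize}
The two mappings have the same derivative at every feasible point. Hence the worst-case quality is governed by features of $\A$ that the defining conditions of a dissolving mapping leave free, and a good choice makes the rank-one method match the ratio of semidefinite programming. The third result is an existence theorem with large constants, and we do not propose it as a practical algorithm.

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:alg} states the algorithm and analyzes it for the standard mapping. Section~\ref{sec:real} constructs the mappings that approach $\alpha$, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Materials for the rank-one set}

We write $d_i:=\sum_ja_{ij}$, $\sign(0):=1$ and $x_+:=\max\{x,0\}$. The matrix $\Diag(Y)$ is the diagonal part of $Y$. A \emph{correlation matrix} is a feasible point $X$ of \eqref{eq:sdp}. For such a matrix we put
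\[
\nu_{ij}:=\tfrac12(1+X_{ij})\in[0,1],
\]
so that $\sum_{i,j}a_{ij}\nu_{ij}=\nu$ when $X$ is optimal. The letters $g,g',g_l$ denote standard Gaussian variables, independent unless stated otherwise. If $g$ and $g'$ have correlation $r$, then \cite{GW}
\begin{equation}\label{eq:gw}
\tfrac12-\tfrac12\E[\sign(g)\sign(g')]=\frac{\arccos r}{\pi}\ge\alpha\,\frac{1-r}{2}.
\end{equation}

Near $ww^\top\neq0$, the set $D$ is a smooth manifold, and its limiting normal cone is
\begin{equation}\label{eq:normal}
\mathcal N_D^{\lim}(ww^\top)=\{Z\in\mathbb S^n: Zw=0\}.
\end{equation}
At a feasible point $zz^\top$, some diagonal matrix $Y$ satisfies $(\nabla f+Y)z=0$. Hence every feasible point is M-stationary. The cone $\mathcal N_D^{\lim}(0)$ contains all negative semidefinite matrices and so spans $\mathbb S^n$. This is why \cite[Assumption~3]{LSJ} fails for \eqref{Eq:P}.

\subsection{A class of constraint dissolving mappings}

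For equality constraints the slack variable of \cite{LSJ} is fixed at zero. Suppressing it, \cite[Definition~2.4]{LSJ} reads as follows.

\begin{definition}\label{def:cdm}
A continuously differentiable mapping $\A$ from a neighborhood of $D$ to $\mathbb S^n$ is a \emph{constraint dissolving mapping} if
\begin{enumerate}[label=(\alph*)]
\item $\A(W)=W$ and $\nabla G(W)\nabla\A(W)=0$ at all feasible points;
\item there is a continuous operator-valued mapping $\mathcal R$, vanishing at the feasible points, such that $(\nabla\A(W)-I-\mathcal R(W))^\top\mathcal N_D^{\lim}(W)=\{0\}$ for all $W\in D$ near the feasible set.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cdm}
Let $\A$ be smooth near $D$, and let $\rho$ be smooth with $\rho(1)=1$ and $\rho'(1)=-\frac12$. Suppose that near the feasible set $\A_{ij}(W)=\rho(W_{ii})\rho(W_{jj})W_{ij}$ for $i\ne j$, and that the diagonal entries are given by the same formula or are identically $1$. Then $\A$ is a constraint dissolving mapping.
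\end{lemma}

\begin{proof}
Put $T_W[Y]:=\frac12(\Diag(Y)W+W\Diag(Y))$. At a feasible point, $\A(W)=W$ and $\nabla\A(W)=I-T_W$. The matrix $Y-T_W[Y]$ then has zero diagonal, which gives (a). For (b), take $\mathcal R(W):=\nabla\A(W)-I+T_W$. We have $T_W^\top[Z]=\Diag(ZW)$, and this vanishes for $Z\in\mathcal N_D^{\lim}(W)$ by \eqref{eq:normal}.
\end{proof}

\subsection{Second-order stationarity}

We parametrize $D$ by $w$ and write the constraint dissolving problem as
\begin{equation}\label{Eq:Q}\tag{Q}
\min_{w\in\R^n}\ H_\beta(w):=f(\A(ww^\top))+\frac\beta2\|G(ww^\top)\|^2 .
\end{equation}

\begin{definition}
Let $\varepsilon\ge0$. A point $w$ is \emph{second-order $\varepsilon$-stationary} for $H_\beta$ if
\[
\|\nabla H_\beta(w)\|_1\le\varepsilon\quad\text{and}\quad\nabla^2H_\beta(w)\succeq-\frac\varepsilon nI .
\]
A \emph{test operator of size $c$} is an operator $\LL=\frac12\sum_{i,j}Z_{ij}\partial_i\partial_j+\sum_i\xi_i\partial_i$ with $Z\succeq0$ and $\frac12\max_iZ_{ii}+\max_i|\xi_i|\le c$.
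\end{definition}

A test operator is always evaluated at a single point, and its coefficients may depend on that point in any way. At a second-order $\varepsilon$-stationary point, every test operator of size $c$ satisfies
\begin{equation}\label{eq:test}
\LL H_\beta(w)\ge-\frac{\varepsilon}{2n}\operatorname{tr}Z-\varepsilon\max_i|\xi_i|\ge-c\,\varepsilon .
\end{equation}
We will build $Z$ from a solution of \eqref{eq:sdp}, which thus appears only in the proofs. Testing a Hessian against such a solution is the idea of \cite{MMMO}. Our operators resemble the generators of the Brownian roundings in \cite{ABGNSS,EN}, but no random process is run.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg} uses the penalty update of \cite[Algorithm~1]{LSJ}. We write $W^k:=w^k(w^k)^\top$. A \emph{run} is any sequence that complies with its steps.

\begin{algorithm}[ht]
\caption{A second-order constraint dissolving method}\label{alg}
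\begin{algorithmic}[1]
\REQUIRE $\beta_0>0$, $\tau>1$, $\eta\in(0,1)$, $\varepsilon\in[0,1]$, $\eout>0$, $w^0\in\R^n$.
\FOR{$k=0,1,\dots$}
\STATE Compute a second-order $\varepsilon$-stationary point $w^{k+1}$ of $H_{\beta_k}$ with $H_{\beta_k}(w^{k+1})\le H_{\beta_k}(w^k)$.
\STATE If $\|G(W^{k+1})\|\le\eout$, stop and return $z:=\sign(w^{k+1})$.
\STATE If $k=0$ or $\|G(W^{k+1})\|\le\eta\|G(W^k)\|$, set $\beta_{k+1}:=\beta_k$. Otherwise set $\beta_{k+1}:=\tau\beta_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:work}
(i) While $\beta_k$ is kept, $\|G(W^k)\|$ decreases geometrically. Hence a run with bounded penalty parameters terminates. In both theorems below $\|G(W^k)\|\le\|G(W^0)\|$, so for fixed $\eta$ and $\eout$ each value of $\beta$ is used $O(\log n)$ times.

(ii) Let $\varepsilon>0$, and let $L\ge1$ be a Lipschitz constant of $\nabla H_\beta$ and $\nabla^2H_\beta$ on unit balls around the current sublevel set. If $w$ is not second-order $\varepsilon$-stationary, then a step of length $\varepsilon/(nL)$ along the negative gradient, or along a suitably signed lowest eigenvector of the Hessian, lowers $H_\beta$ by at least $\varepsilon^3/(3n^3L^2)$. In both theorems below, for a fixed target ratio, $H_\beta$ is bounded on the sublevel set independently of $n$, and $L$ and $1/\varepsilon$ can be taken polynomial in $n$. The method then needs polynomially many such steps.
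\end{remark}

In the rest of this section the graph has no isolated vertices, and
\begin{equation}\label{eq:standard}
\A_{ij}(W):=\frac{4W_{ij}}{(1+W_{ii})(1+W_{jj})},\qquad
G_i(W):=\sqrt{d_i}\;\frac{W_{ii}-1}{W_{ii}+1}.
\end{equation}
This is the dissolving mapping for spheres from \cite{XLT}, applied to each coordinate. Lemma~\ref{lem:cdm} applies with $\rho(s)=2/(1+s)$. Put
\[
y_i:=m(w_i):=\frac{2w_i}{1+w_i^2},\qquad u_i:=1-y_i^2,\qquad
\mathcal E:=\frac14\sum_{i,j}a_{ij}(y_i+y_j)^2,\qquad \mu:=\sum_id_iu_i .
\]
Then $\|G(ww^\top)\|^2=\mu\le1$ and
\begin{equation}\label{eq:H}
H_\beta(w)=\mathcal E+\frac\beta2\mu=U(y)+\frac{\beta-1}2\mu .
\end{equation}
In the variable $y$, this is the classical concave penalty on the cube \cite{Rag}, and increasing $\beta$ is a path-following scheme in the spirit of \cite{ZBV}. Replacing $w_i$ by $1/w_i$ does not change $H_\beta$. The inner solver can therefore keep its iterates in $[-1,1]^n$, and we assume that it does.

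The next proposition contains the two estimates that we need. The first gives feasibility. The second limits the share of the penalty term in $H_\beta$, and hence the loss caused by increasing $\beta$.

\begin{proposition}\label{prop:key}
Let $\A$ and $G$ be given by \eqref{eq:standard}, and let $w\in[-1,1]^n$ be second-order $\varepsilon$-stationary for $H_\beta$. Then
\begin{enumerate}[label=(\roman*)]
\item $(\beta-1)\mu^2\le2\varepsilon$;
\item $\frac\beta2\mu\le\frac47H_\beta(w)+\frac37(\nu+\varepsilon)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $X$ be a correlation matrix and $\kappa\in[0,\frac23]$. With $s_i:=(1-w_i^2)/2$, define $\LL$ by
\[
Z_{ij}:=X_{ij}s_is_j,\qquad \xi_i:=\bigl((1+\kappa)y_i-\tfrac12w_i\bigr)s_i .
\]
The numbers $w_i$ and $y_i$ have the same sign and $|w_i|\le|y_i|\le1$. So $\frac12Z_{ii}\le\frac18$ and $|\xi_i|\le\frac56$, and $\LL$ has size $1$. Since $m'(w_i)s_i=u_i$ and $m''(w_i)s_i^2=(w_i-2y_i)u_i$, the operator acts on functions of $y$ as
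\[
\LL=\frac12\sum_{i,j}X_{ij}u_iu_j\,\partial_{y_i}\partial_{y_j}+\kappa\sum_iy_iu_i\,\partial_{y_i}.
\]

(i) We may assume $\beta>1$. Take $X=I$ and $\kappa=0$. Then $\LL U=0$, because $U$ is affine in each variable, and $\LL\mu=-\sum_id_iu_i^2\le-\mu^2$. The claim follows from \eqref{eq:test} and \eqref{eq:H}.

(ii) Take $X$ optimal in \eqref{eq:sdp} and $\kappa=\frac23$. Then
\[
\LL\mu=-\sum_id_iu_i\bigl(1+\tfrac13y_i^2\bigr)\le-\mu .
\]
For $i\ne j$ we use the identities
\[
(u_i-u_j)^2=(y_i+y_j)^2(y_i-y_j)^2,\qquad
y_iu_i+y_ju_j=(y_i+y_j)(1-y_i^2+y_iy_j-y_j^2).
\]
They give
\begin{align*}
\LL(y_i+y_j)^2&=4\nu_{ij}u_iu_j+(u_i-u_j)^2+\tfrac43(y_i+y_j)(y_iu_i+y_ju_j)\\
&=4\nu_{ij}u_iu_j+\tfrac43(y_i+y_j)^2-\tfrac13(y_i+y_j)^4 .
\end{align*}
Hence $\LL\mathcal E\le\nu+\frac43\mathcal E$, and \eqref{eq:test} yields $-\varepsilon\le\nu+\frac43\mathcal E-\frac\beta2\mu$. Substituting $\mathcal E=H_\beta(w)-\frac\beta2\mu$ proves (ii).
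\end{proof}

\begin{theorem}\label{thm:standard}
Let the graph have nonnegative weights and no isolated vertices, and let $\A$ and $G$ be given by \eqref{eq:standard}. Let $\bar\beta>1$, $K\in\mathbb N$, $\beta_0=\bar\beta\tau^{-K}$, $\varepsilon\le\frac12(\bar\beta-1)\eout^4$ and $w^0=0$. Put $q:=1+\frac47(\tau-1)$. Then every run of Algorithm~\ref{alg} in $[-1,1]^n$ terminates after at most $K$ increases of the penalty parameter, and its output satisfies
\begin{equation}\label{eq:bound}
U(z)\le\frac{\bar\beta}2\Bigl(\frac q\tau\Bigr)^l+\frac34(q^l-1)(\nu+\varepsilon)+\frac32\eout^2
\qquad\text{for } l=0,\dots,K .
\end{equation}
In particular, for $\bar\beta=1.001$ and $\eout=0.01$,
\[
1-U(z)\ge
\begin{cases}
0.69\,(1-\nu)&\text{if }\tau=1.01\text{ and }K\ge114,\\
0.63\,(1-\nu)&\text{if }\tau=2\text{ and }K\ge2 .
\end{cases}
\]
\end{theorem}

\begin{proof}
If $\beta_k=\bar\beta$, then Proposition~\ref{prop:key}(i) gives $\|G(W^{k+1})\|\le\eout$. So $\beta_k\le\bar\beta$ throughout, and the run terminates by Remark~\ref{rem:work}(i).

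Let $E_k:=H_{\beta_k}(w^{k+1})$ and $\mu_k:=\|G(W^{k+1})\|^2$. The descent condition gives
\[
E_0\le\tfrac12\beta_0,\qquad E_{k+1}\le E_k+\tfrac12(\beta_{k+1}-\beta_k)\mu_k .
\]
Since $\mu_k\le1$, we have $E_k\le\frac12\beta_k$ for all $k$. Moreover, the quantity $E_k+\frac34(\nu+\varepsilon)$ does not grow when $\beta_k$ is kept. By Proposition~\ref{prop:key}(ii), it grows at most by the factor $q$ when $\beta_k$ is increased.

We use the first bound as long as $\beta_k\le\bar\beta\tau^{-l}$, and the second for the at most $l$ remaining increases. At termination,
\[
E_k+\tfrac34(\nu+\varepsilon)\le q^l\bigl(\tfrac12\bar\beta\tau^{-l}+\tfrac34(\nu+\varepsilon)\bigr).
\]
At the last iterate $|z_i-y_i|\le u_i$. Therefore $U(z)\le U(y)+\mu_k\le E_k+\frac32\mu_k$, which proves \eqref{eq:bound}.

For $\tau=1.01$ we have $q^{114}<1.915$ and $\tau^{114}>3.109$. Hence $U(z)\le0.309+0.687\nu$, which gives the ratio $0.69$. For $\tau=2$, the choices $l=2$ and $l=1$ give
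\[
U(z)\le0.310+1.103\nu\quad\text{and}\quad U(z)\le0.394+0.429\nu .
\]
The first bound gives the ratio $0.63$ for $\nu\le\frac18$, and the second gives it for $\nu\ge\frac18$.
\end{proof}

\begin{remark}
The guarantee comes from the continuation in $\beta$. For $\beta>2$, every $z\in\{\pm1\}^n$ is a strict local minimizer of $H_\beta$, because the gradient vanishes there and the Hessian is diagonal with entries at least $(\beta-2)d_i$.
\end{remark}

\section{Constraint dissolving mappings with a nearly optimal ratio}\label{sec:real}

We begin with a counterexample, which shows that no analysis covering all runs can give the ratio $\alpha$ for \eqref{eq:standard}. It says nothing about any particular inner solver. The proof is in Appendix~\ref{app}.

\begin{proposition}\label{prop:upper}
Let $\A$ and $G$ be given by \eqref{eq:standard}, let $w^0=0$ and $\eout\le\frac12$, and let the other parameters be arbitrary. There are a graph and a run of Algorithm~\ref{alg} in $[-1,1]^n$ whose cut has less than $0.791$ times the maximum weight.
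\end{proposition}

Our construction of a better mapping rests on the following observation. If all second-order stationary points of $H_\beta$ are feasible, then descent from $w^0$ ends at a cut with $U(z)\le H_\beta(w^0)$. We therefore want a penalty function that is globally exact for a small value of $\beta$.

Let the vertices be $0,1,\dots,N$, where $N\ge2$ is even and vertex $0$ is isolated. The coordinate $w_0$ will act as a clock that the penalty term drives forward. As it advances, $\A$ reads more and more numbers from the successive digits of each $w_i$. It then uses these numbers to imitate hyperplane rounding, and finally leads $w_i$ to $\pm1$. Optimizing a modified objective in order to obtain better local optima goes back to non-oblivious local search \cite{KMSV}.

Fix $\delta\in(0,\frac1{100}]$. Let $\sigma(a):=c_0(1-a^2)e^{-1/(1-a^2)}$ for $|a|<1$ and $\sigma(a):=0$ otherwise, where $c_0$ is chosen so that $\int_0^1\sigma=1$. Put $\tilde m(a):=\int_0^a\sigma$. This function is smooth and odd, concave on $[0,1]$, and equal to $\sign(a)$ for $|a|\ge1$. Since $\sigma(a)$ is a smooth function of $a^2$, we can write $\tilde m(a)=a\,\tilde\rho(a^2)$ with $\tilde\rho$ smooth. From $\tilde m(1)=1$ and $\tilde m'(1)=0$ we get $\tilde\rho(1)=1$ and $\tilde\rho'(1)=-\frac12$.

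\subsection{Paths of local families}

Group the positive integers into the pairs $\{1,2\},\{3,4\},\dots$, and let $I_{ij}$ be the union of the pairs containing $i$ and $j$. The pairs are needed only in the last step of Proposition~\ref{prop:path}, where we use that points can pass each other in a plane.

\begin{definition}
A \emph{local family} $\Theta=(\Theta_{ij})_{1\le i<j}$ consists of smooth real functions $\Theta_{ij}$ of $(w_l)_{l\in I_{ij}}$ such that
\begin{enumerate}[label=(\alph*)]
\item $\partial_l\Theta_{ij}(w)=0$ whenever $|w_l|\ge1$;
\item as a function of its two or four arguments, $\Theta_{ij}$ is determined by the positions of $i$ and $j$ in the ordered set $I_{ij}$.
\end{enumerate}
We set $\Theta_{ji}:=\Theta_{ij}$. The family is \emph{interior} if each $\Theta_{ij}$ is nonnegative and vanishes outside $(-1,1)^{I_{ij}}$.
\end{definition}

By (b), a local family consists of five functions, whatever the value of $N$. One should think of $\Theta_{ij}(w)$ as the extent to which the edge $ij$ counts as cut. Inequalities between families are meant for all $i<j$.

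\begin{definition}\label{def:path}
A \emph{path of duration $T$} is a collection of local families $(\Theta^t)_{t\in[0,T]}$, jointly smooth in $(t,w)$, for which some constant $c\ge1$ has the following property. For every even $N$, every $t$, every $w\in\R^N$ and every correlation matrix $X\in\mathbb S^N$, there is a test operator $\LL$ of size $c$ with
\begin{equation}\label{eq:path}
(\partial_t+\LL)\Theta^t_{ij}(w)\ge-(\nu_{ij}+\delta)\qquad\text{for all } 1\le i<j\le N .
\end{equation}
We denote by $\dist(\Theta,\Theta')$ the infimum of the durations of all paths from $\Theta$ to $\Theta'$. It need not be symmetric.
\end{definition}

We use two operations on interior families. First, let $\varphi$ be the time-one map of a bounded, smooth, time-dependent vector field on $\R^2$ whose flow maps $(-1,1)^2$ onto itself. We call $\varphi$ a \emph{deformation}, and $\Theta\circ\varphi$ is obtained by applying $\varphi$ to every pair of coordinates. Second, let $\psi$ be the flow of the vector field $\sigma$ on $\R$, and put
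\[
(P_s\Theta)_{ij}(w):=\E\,\Theta_{ij}\bigl((\psi_{\sqrt s\,g_l}(w_l))_{l\in I_{ij}}\bigr),\qquad s\ge0 .
\]
In the coordinates $\int_0^{w_l}da/\sigma(a)$ on the open cube, $P_s$ is the heat semigroup. The derivatives of $\psi$ grow at most exponentially in time, so $P_s\Theta$ is smooth in $w$. Both operations produce interior families.

\begin{lemma}\label{lem:rules}
\begin{enumerate}[label=(\roman*)]
\item The function $\dist$ satisfies the triangle inequality. For every $T>\dist(\Theta,\Theta')$ there is a path of duration $T$ from $\Theta$ to $\Theta'$ that is constant near both ends.
\item Let $\ell\ge0$. If $(\Theta^t)_{t\in[0,1]}$ satisfies Definition~\ref{def:path} with the right side of \eqref{eq:path} multiplied by $\ell$, then $\dist(\Theta^0,\Theta^1)\le\ell$.
\item If $\zeta\ge0$ and $\Theta'\ge\Theta-\zeta$, then $\dist(\Theta,\Theta')\le\zeta/\delta$.
\item If $\Theta$ is interior and $\varphi$ is a deformation, then $\dist(\Theta\circ\varphi,\Theta)=0$ and $\dist(P_s\Theta,\Theta)=0$.
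\end{enumerate}
\end{lemma}

\begin{proof}
Reparametrize time with a nonnegative speed, and multiply $\LL$ by that speed. The left side of \eqref{eq:path} is then multiplied by the same factor. A constant speed gives (ii). A speed in $[0,1]$ that vanishes near both ends gives the second part of (i). Paths of this kind can be concatenated smoothly, which gives the first part. For (iii), apply (ii) to the linear interpolation with $\LL=0$.

For (iv) we apply (ii) with $\ell=0$. Let $\varphi_{t,1}$ be the flow from time $t$ to time $1$ of the vector field $V_t$ that generates $\varphi$. Then $\Theta\circ\varphi_{t,1}$ is annihilated by $\partial_t+\LL$, where $\LL$ is the derivative along $V_t$ in every pair. Next, put $\Delta:=\frac12\sum_l(\sigma(w_l)\partial_l)^2$, which is a test operator of bounded size at every point. We have $\partial_sP_s\Theta=P_s\Delta\Theta=\Delta P_s\Theta$. So $P_{(1-t)s}\Theta$ is smooth up to $t=1$ and is annihilated by $\partial_t+s\Delta$.
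\end{proof}

The next lemma shows that the inequality in (iii) is needed only on a finite grid. This leaves the space between the grid points free for a new coordinate.

\begin{lemma}\label{lem:grid}
Let $\Theta$ be interior and $\zeta>0$. There is a partition of $(-1,1)$ into intervals of equal length, with set of midpoints $\Omega$, that has the following property. If $\Theta'$ is interior and $\Theta'\ge\Theta-\zeta$ at all points with coordinates in $\Omega$, then $\dist(\Theta,\Theta')\le4\zeta/\delta$.
\end{lemma}

\begin{proof}
Use $J$ intervals, and let $\Pi$ move each coordinate in $(-1,1)$ to the midpoint of its interval, leaving the other coordinates unchanged. By uniform continuity we can choose $J$ and $s>0$, depending only on $\Theta$ and $\zeta$, such that
\[
\Theta\circ\Pi\ge\Theta-\zeta\quad\text{and}\quad P_s\Theta\ge\Theta-\zeta .
\]
For $\Theta'$ as in the statement, it follows that $P_s(\Theta'\circ\Pi)\ge\Theta-3\zeta$.

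Let $\phi_S$ be the time-$S$ flow of $a\mapsto\sigma(a)\sin(\pi J(a+1))$, applied to each coordinate. It is a deformation, and it attracts the interior of each interval to the midpoint. Hence $\Theta'\circ\phi_S\to\Theta'\circ\Pi$ boundedly and almost everywhere as $S\to\infty$.

Since $P_s$ is a Gaussian convolution in suitable coordinates, dominated convergence gives $P_s(\Theta'\circ\phi_S)\to P_s(\Theta'\circ\Pi)$ uniformly on compact subsets of the open cube. The set $\{\Theta_{ij}\ge\zeta\}$ is such a subset, and outside it we use that $P_s(\Theta'\circ\phi_S)\ge0$. Thus, for large $S$,
\[
P_s(\Theta'\circ\phi_S)\ge\Theta-4\zeta\quad\text{everywhere}.
\]
Now apply Lemma~\ref{lem:rules} to the chain $\Theta,\ P_s(\Theta'\circ\phi_S),\ \Theta'\circ\phi_S,\ \Theta'$.
\end{proof}

We say that $\Theta$ is \emph{dominated} by a function $F:\R^k\times\R^k\to\R$ if some map $\gamma:\R\to\R^k$, not necessarily continuous, satisfies
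\[
\Theta_{ij}(w)\le F(\gamma(w_i),\gamma(w_j))_+\qquad\text{for all } w \text{ and all } i<j .
\]
For a vector $v\neq0$ let $\hat v:=v/\|v\|$, and let $\hat0$ be a fixed unit vector. We also write
\[
\mathcal D_r:=\partial_t+\tfrac12\partial_x^2+\tfrac12\partial_{x'}^2+r\,\partial_x\partial_{x'} .
\]

\begin{lemma}\label{lem:stage}
For $v,v'\in\R^k$, let $F_t(v,x;v',x')\le1$ be smooth in $(t,x,x')\in[0,1]\times\R^2$. Assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item $\ell>0$, and $\mathcal D_rF=-\ell(1+r)/2$ for all $r\in[-1,1]$;
\item $\ell=0$, $k\geq1$, and $\mathcal D_rF=0$ for $r=\langle\hat v,\hat v'\rangle$.
\end{enumerate}
Let $\Theta$ be interior and dominated by $(v,v')\mapsto F_0(v,0;v',0)$. Then for every $\zeta>0$ there is an interior family $\Theta'$, dominated by $F_1$ on $\R^{k+1}\times\R^{k+1}$, with $\dist(\Theta,\Theta')\le\ell+4\zeta/\delta$.
\end{lemma}

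\begin{proof}
Take the partition of Lemma~\ref{lem:grid}, the map $\gamma$ from the domination of $\Theta$, and a large number $\lambda$. If $w_l$ lies in the interval with midpoint $a$, put
\[
v_l:=\gamma(a),\qquad x_l:=\lambda(w_l-a).
\]
If $|w_l|\ge1$, put $(v_l,x_l):=0$. Let $\omega$ be smooth and convex, with $0\le\omega'\le1$ and $(s-\zeta/2)_+\le\omega(s)\le s_+$. On the open cube define
\[
\Theta^t_{ij}(w):=\omega\Bigl(F_t(v_i,x_i;v_j,x_j)-\frac\zeta8\sum_{l\in I_{ij}}(x_l^2+1-t)\Bigr),
\]
and extend this function by zero. It vanishes as soon as $x_l^2\ge8/\zeta$ for some $l\in I_{ij}$. For large $\lambda$ it therefore vanishes whenever one of its arguments is near an endpoint of an interval. Hence $\Theta^t$ is an interior family, jointly smooth in $(t,w)$.

At points with coordinates in $\Omega$ we have
\[
\Theta^0_{ij}\ge(F_0(v_i,0;v_j,0)-\zeta)_+\ge\Theta_{ij}-\zeta .
\]
So $\dist(\Theta,\Theta^0)\le4\zeta/\delta$. The family $\Theta':=\Theta^1$ is dominated by $F_1$ through the map $w_l\mapsto(v_l,x_l)$.

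It remains to show $\dist(\Theta^0,\Theta^1)\le\ell$. Take $\xi=0$, with $Z=\lambda^{-2}X$ in case (a) and $Z=\lambda^{-2}(\langle\hat v_i,\hat v_j\rangle)_{i,j}$ in case (b). Inside the intervals, $\partial_t+\LL$ annihilates $x_l^2+1-t$ and maps $F_t(v_i,x_i;v_j,x_j)$ to $-\ell\nu_{ij}$. Since $\omega''\ge0$ and $Z\succeq0$, the chain rule gives
\[
(\partial_t+\LL)\Theta^t_{ij}\ge-\omega'\,\ell\nu_{ij}\ge-\ell\nu_{ij}.
\]
Near all other points $\Theta^t_{ij}$ vanishes identically. Lemma~\ref{lem:rules}(ii) completes the proof.
\end{proof}

We can now connect the two families
\[
\Theta^{\rm in}_{ij}(w):=(\alpha-\delta)\prod_{l\in I_{ij}}\frac{\sigma(w_l)}{\sigma(0)},\qquad
\Theta^{\rm fin}_{ij}(w):=\frac{1-\tilde m(w_i)\tilde m(w_j)}2 .
\]

\begin{proposition}\label{prop:path}
One has $\dist(\Theta^{\rm in},\Theta^{\rm fin})\le\alpha$.
\end{proposition}

\begin{proof}
Fix an integer $M\ge32/\delta^2$, put $R:=\sqrt{M/8}$, and let $\zeta>0$.

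\emph{Step 1: storing $M$ coordinates.} For $0\le k\le M$ and $v,v'\in\R^k$ define
\begin{align*}
p_k(v)&:=\E\Bigl(\frac{\|v\|^2+g_{k+1}^2+\dots+g_M^2}{M}-1\Bigr)^2,\\
F^k(v,v')&:=\alpha\Bigl(1-\frac1{2R}-\frac{\|v+v'\|^2}{4M}-Rp_k(v)-Rp_k(v')\Bigr)-\frac\delta2 .
\end{align*}
Since $p_0=2/M$, we have $F^0=\alpha(1-\sqrt{8/M})-\delta/2\ge\alpha-\delta$. So $F^0$ dominates $\Theta^{\rm in}$.

For $k<M$, let $F_t(v,x;v',x')$ be obtained from $F^{k+1}((v,x),(v',x'))$ by replacing $p_{k+1}(v,x)$ with $\E\,p_{k+1}(v,x+\sqrt{1-t}\,g)$, and likewise for the primed variables. The new terms are nonnegative polynomials annihilated by $\mathcal D_r$. Also $\mathcal D_r(x+x')^2=2+2r$. Hence Lemma~\ref{lem:stage}(a) applies with $\ell=\alpha/M$, and we have $F_0(v,0;v',0)=F^k(v,v')$ and $F_1=F^{k+1}$. After $M$ applications we reach an interior family dominated by $F^M$, at distance at most $\alpha+4M\zeta/\delta$ from $\Theta^{\rm in}$.

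\emph{Step 2: imitating the hyperplane.} For $v,v'\in\R^M$ put $A:=\|\hat v+\hat v'\|\le2$ and $B:=\|v+v'\|/\sqrt M$. We have
\[
\|\hat v-v/\sqrt M\|\le\sqrt{p_M(v)}\le Rp_M(v)+\frac1{4R}.
\]
Together with $A^2-B^2\le2A(A-B)$, this gives
\[
\frac{A^2}4\le\frac{B^2}4+Rp_M(v)+Rp_M(v')+\frac1{2R}.
\]
With $r:=\langle\hat v,\hat v'\rangle$ we have $1-A^2/4=(1-r)/2$. Thus $F^M(v,v')\le\alpha(1-r)/2-\delta/2$.

Let $g,g'$ have correlation $r$, and define
\[
F_t(v,x;v',x'):=\frac12-\frac12\E\Bigl[\tilde m\Bigl(\frac{x+\sqrt{1-t}\,g}{\delta/2}\Bigr)\,\tilde m\Bigl(\frac{x'+\sqrt{1-t}\,g'}{\delta/2}\Bigr)\Bigr].
\]
This function satisfies $\mathcal D_rF=0$. It is smooth up to $t=1$, because all derivatives of $\tilde m$ are bounded. Since $\mathbb P(|g|<\delta/2)\le\delta/2$, inequality \eqref{eq:gw} gives $F_0(v,0;v',0)\ge F^M(v,v')$.

By Lemma~\ref{lem:stage}(b), at a further distance of at most $4\zeta/\delta$ we reach an interior family $\Theta$ such that
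\[
\Theta_{ij}(w)\le\tfrac12\bigl(1-y(w_i)y(w_j)\bigr)
\]
for some function $y:\R\to[-1,1]$.

\emph{Step 3: sorting.} Take $\Omega$ from Lemma~\ref{lem:grid} for this $\Theta$. For each $(a,b)\in\Omega^2$ choose a target $(a',b')\in(-1,1)^2$ with
\[
|\tilde m(a')-y(a)|\le\zeta\quad\text{and}\quad|\tilde m(b')-y(b)|\le\zeta .
\]
The targets can be chosen distinct and outside $\Omega^2$. The open square remains connected when finitely many points are removed. We can therefore move the points of $\Omega^2$ to their targets one at a time, by flows supported near arcs that avoid all the other points. This yields a deformation $\varphi$ that maps every point of $\Omega^2$ to its target.

Let $\chi:\R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to $1$ at all coordinates of the targets. The family $\Theta''_{ij}:=\Theta^{\rm fin}_{ij}\prod_{l\in I_{ij}}\chi(w_l)$ is interior, and $\Theta''\circ\varphi\ge\Theta-\zeta$ at the points with coordinates in $\Omega$. Lemmas~\ref{lem:grid} and~\ref{lem:rules} give
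\[
\dist(\Theta,\Theta''\circ\varphi)\le4\zeta/\delta,\qquad
\dist(\Theta''\circ\varphi,\Theta'')=0,\qquad
\dist(\Theta'',\Theta^{\rm fin})=0 .
\]
Altogether $\dist(\Theta^{\rm in},\Theta^{\rm fin})\le\alpha+4(M+2)\zeta/\delta$. Now let $\zeta\downarrow0$.
\end{proof}

\subsection{The mapping and its guarantee}

Put $T:=\alpha+\delta$. By Proposition~\ref{prop:path}, there is a path $\Theta^t$ of duration $T$ from $\Theta^{\rm in}$ to $\Theta^{\rm fin}$ that is constant near both ends. We extend it constantly to all $t\in\R$. The path and its constant $c$ depend only on $\delta$. Define
\[
\Lambda:=\frac{20cN}{\delta},\qquad t(W):=T-\frac{(W_{00}-1)^2-4}{\Lambda}.
\]
Then $t(W)\ge T$ for $0\le W_{00}\le3$.

Let $\chi_0$ be smooth, equal to $0$ on $(-\infty,2]$ and equal to $1$ on $[3,\infty)$. Write $\tilde\A_{ij}(W):=\tilde\rho(W_{ii})\tilde\rho(W_{jj})W_{ij}$. We set all diagonal entries of $\A$ equal to $1$ and put $\A_{0i}=\A_{i0}:=\tilde\A_{0i}$ for $i\geq1$. For distinct $i,j\ge1$ we put
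\begin{equation}\label{eq:optimal}
\A_{ij}(W):=\bigl(1-\chi_0(W_{00})\bigr)\tilde\A_{ij}(W)
+\chi_0(W_{00})\Bigl(1-2\,\Theta_{ij}^{t(W)}\bigl((W_{0l}/\sqrt{W_{00}})_{l}\bigr)\Bigr),
\end{equation}
where the second term is zero for $W_{00}\le2$. This mapping is smooth, and it is a constraint dissolving mapping by Lemma~\ref{lem:cdm}. The starting point is $w^0:=(w_0^0,0,\dots,0)$, where $w_0^0>\sqrt3$ is determined by $t(W^0)=0$. Both $\A$ and $w^0$ depend only on $\delta$ and $N$.

\begin{theorem}\label{thm:optimal}
Let $\delta\in(0,\frac1{100}]$ and let $N$ be even. Consider any graph on $\{0,\dots,N\}$ with nonnegative weights in which vertex $0$ is isolated. Let $G(W)=\diag(W)-e$, let $\A$, $\Lambda$ and $w^0$ be as above, and let $\varepsilon\le\delta^2/\Lambda$.
\begin{enumerate}[label=(\roman*)]
\item If $\beta\ge\beta^*:=2(\nu+3\delta)/\Lambda$, then every second-order $\varepsilon$-stationary point $w$ of $H_\beta$ satisfies $\|G(ww^\top)\|_1\le2\varepsilon/\beta$. In particular, it is feasible when $\varepsilon=0$.
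\item Let $\beta_0=2\delta/\Lambda$, $1<\tau\le1+\delta$ and $\eout=\delta$. Then every run of Algorithm~\ref{alg} terminates after at most $\lceil\log_\tau(1/\delta)\rceil$ increases of the penalty parameter, and
\[
1-U(z)\ge(\alpha-14\delta)(1-\nu).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $H_\beta$ is even, it suffices to consider points with $w_0\ge0$. Put $b:=\beta\Lambda/2$, $p(a):=(a^2-1)^2$ and $t:=t(ww^\top)$. For $2\le w_0^2\le3$, the two expressions combined in \eqref{eq:optimal} agree. Therefore
\begin{equation}\label{eq:Hclock}
H_\beta(w)=1-\sum_{\substack{i,j\ge1\\ i\neq j}}a_{ij}\Theta^t_{ij}(w)+b(T-t)+2\beta+\frac\beta2\sum_{l=1}^Np(w_l).
\end{equation}
Let $\beta\ge2\delta/\Lambda$, so that $\beta>\varepsilon$, and let $w$ be second-order $\varepsilon$-stationary.

\emph{Step 1: an a priori bound.} Suppose that $w_l^2>2$ for some $l\ge1$, or that $l=0$ and $t<0$. In both cases only the penalty term depends on $w_l$ near $w$. Then $|\partial_lH_\beta(w)|=2\beta|w_l|(w_l^2-1)>\varepsilon$, a contradiction. Hence $w_l^2\le2$ for all $l\ge1$, and $t\ge0$. It follows that
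\begin{equation}\label{eq:apriori}
\|G(ww^\top)\|^2\le\Lambda T+4+N=\|G(W^0)\|^2 .
\end{equation}

\emph{Step 2: if $\beta\geq\beta^*$, then $w_0^2\le3$.} Suppose that $w_0^2>3$. We can then use $t$ as a coordinate in place of $w_0$, with
\[
\partial_t=-\frac{\Lambda}{4w_0(w_0^2-1)}\,\partial_0 .
\]
Let $X$ be optimal in \eqref{eq:sdp}, restricted to the indices $1,\dots,N$, and take $\LL$ from Definition~\ref{def:path}. Then $\partial_t+\LL$ is a test operator of size $c+\Lambda\le2\Lambda$.

For $a^2\le2$ we have $|p'(a)|\le20$ and $|p''(a)|\le20$. So $\LL$ maps the last term of \eqref{eq:Hclock} to at most $10\beta cN=b\delta$. By \eqref{eq:path} and $b\ge\nu+3\delta$,
\[
(\partial_t+\LL)H_\beta(w)\le\nu+\delta-(1-\delta)b\le-2\delta+\delta(\nu+3\delta)\le-\delta .
\]
This contradicts \eqref{eq:test}, because $2\Lambda\varepsilon\le2\delta^2<\delta$.

\emph{Step 3: proof of (i).} The path is constant near $T$. By Step 2, in a neighborhood of $w$ we thus have
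\begin{equation}\label{eq:Hfin}
H_\beta=U\bigl((\tilde m(w_l))_l\bigr)+\frac\beta2\sum_{l=0}^Np(w_l).
\end{equation}
Let $\LL:=\sum_{l=0}^N\LL_l$, where
\[
\LL_l:=\begin{cases}(1-w_l^2)^2\partial_l^2+2w_l(2-w_l^2)\partial_l&\text{if }|w_l|<1,\\ -\sign(w_l)\,\partial_l&\text{if }|w_l|\ge1.\end{cases}
\]
This is a test operator of size $4$. On $(-1,1)$ we have $(1-a^2)^2\sigma'(a)=-2a(2-a^2)\sigma(a)$, so $\LL_l\tilde m(w_l)=0$ in both cases. Since $U$ is affine in each variable, $\LL$ annihilates the first term of \eqref{eq:Hfin}.

A direct computation gives $\LL_lp=-4(1-w_l^2)(1+w_l^4)$ in the first case and $\LL_lp=-4|w_l|(w_l^2-1)$ in the second. Hence $\LL_lp\le-4|w_l^2-1|$. Now \eqref{eq:test} yields $-4\varepsilon\le-2\beta\|G(ww^\top)\|_1$.

\emph{Step 4: proof of (ii).} Since $2\varepsilon/\beta^*\le\delta$, part (i) shows that the run stops at the latest when $\beta_k\ge\beta^*$. We have $1<\beta^*/\beta_0\le1/\delta$. This bounds the number of increases and shows that $\beta_k\le\tau\beta^*$ throughout. The run terminates by Remark~\ref{rem:work}(i).

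By \eqref{eq:apriori}, raising $\beta$ increases $H_\beta$ at an iterate by no more than it does at $w^0$. Induction with the descent condition therefore gives $H_{\beta_k}(w^{k+1})\le H_{\beta_k}(w^0)$ for all $k$.

Let $w$ be the last iterate. Then $|w_l^2-1|\le\delta$ for all $l$, so \eqref{eq:Hfin} holds at $w$. Moreover $\beta_k\Lambda/2\le(1+\delta)(\nu+3\delta)\le\nu+4\delta$ and $(N+4)/\Lambda\le\delta$. Consequently,
\[
U\bigl((\tilde m(w_l))_l\bigr)\le H_{\beta_k}(w^0)\le1-\alpha+\delta+(\nu+4\delta)(\alpha+2\delta)\le1-\alpha(1-\nu)+6\delta .
\]
By concavity, $\tilde m(a)\ge a$ on $[0,1]$, so $|z_l-\tilde m(w_l)|\le\delta$. Thus $1-U(z)\ge\alpha(1-\nu)-7\delta$. The claim follows from $1-\nu\ge\frac12$.
\end{proof}

\begin{remark}
The algorithm does not need to know $\nu$, which enters only through the threshold $\beta^*$. The constant $\alpha$ in Theorem~\ref{thm:optimal}(ii) cannot be increased for any mapping, since there are graphs whose maximum cut, divided by $1-\nu$, is arbitrarily close to $\alpha$ \cite{FS}.
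\end{remark}

\section{Conclusion}\label{sec:con}

We have shown that a constraint dissolving method with a second-order descent solver is an approximation algorithm for MAXCUT with nonnegative weights, although it never leaves the rank-one set. With the standard mapping, rescaled constraints and suitable parameters, its worst-case ratio over all runs from the origin lies between $0.69$ and $0.791$. With a suitable fixed mapping and at most two added vertices, the ratio comes arbitrarily close to that of Goemans and Williamson. We do not know the exact ratio of the standard mapping, or whether a mapping simple enough for computation can approach $\alpha$. We have not carried out numerical experiments.

\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app}

\begin{proof}
For $\beta\in[\frac13,1]$ put $r:=(15\beta-3)/2\in[1,6]$. Define
\[
E(\beta):=\tfrac12\beta\ \ \text{on }(0,\tfrac13],\qquad E(\beta):=\tfrac16r^{2/5}\ \ \text{on }[\tfrac13,1].
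\]
This function is concave and continuously differentiable. It satisfies $E'(\beta)=\frac12r^{-3/5}$ on $[\frac13,1]$, as well as $E(\beta)\le\frac12\beta$ and $E(1)=6^{-3/5}$.

\emph{The graph.} A reversible Markov chain with transition matrix $P$, zero diagonal and positive stationary law $d$ defines a graph through $a_{ij}:=d_iP_{ij}$. We take for $P$ the tensor product of the following chains:
\begin{itemize}
\item the simple random walk on a triangle, which makes the diagonal of $P$ zero;
\item two symmetric chains on $\{\pm1\}$, which keep their state with probability $\frac16$ and $6^{-3/5}$, respectively;
\item one chain on $\{-1,0,1\}$ for each of the finitely many values $\beta=\beta_0\tau^l$ in $(\frac13,1)$.
\end{itemize}
The chain for $\beta$ moves from $0$ to each of $\pm1$ with probability $\theta_0/2$, and otherwise stays at $0$. It moves from $\pm1$ to $0$ with probability $\theta_1$, and otherwise to $\mp1$. Here
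\[
\theta_0:=\frac{r-1}5=\frac{3\beta-1}2,\qquad\theta_1:=\frac{\theta_0}{r^{3/5}-1}.
\]
The concavity of $r^{3/5}$ on $[1,6]$ gives $\frac13\le\theta_1\le(6^{3/5}-1)^{-1}<\frac23$. This chain is reversible, with stationary mass $u:=r^{-3/5}$ at $0$. Its eigenvalues are $1$, $\theta_1-1$ and $1-\theta_0-\theta_1$.

Every factor has its spectrum in $[-\frac23,1]$, and hence so has every tensor product of factors. The first two-state factor defines a cut of weight $\frac56$.

\emph{The stationary points.} For the values $\beta=\beta_0\tau^l$ we define $w^\beta$ as follows. It is $0$ if $\beta\le\frac13$. It assigns to each vertex the state of the chain for $\beta$ if $\frac13<\beta<1$, and the state of the second two-state chain if $\beta\ge1$. All entries lie in $\{-1,0,1\}$, so $y=w^\beta$.

By \eqref{eq:H}, the derivative of $H_\beta$ with respect to $y_i$ is $d_i((1-\beta)y_i+(Py)_i)$. It vanishes where $y_i=0$. We also have $m'(0)=2$, $m'(\pm1)=0$ and $m''(\pm1)=\mp1$. Hence $\nabla H_\beta(w^\beta)=0$, and the Hessian splits into a block on $\{y_i=0\}$ and a diagonal block on the other vertices. We check that it is positive semidefinite.
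\begin{itemize}
\item For $\beta\le\frac13$, it is four times the quadratic form of $(1-\beta)I+P$ in $L^2(d)$, which is nonnegative.
\item For $\frac13<\beta<1$, the first block is a positive multiple of the form of $(1-\beta)I+(1-\theta_0)P'$, where $P'$ is the product of the other factors. It is nonnegative because $1-\beta=\frac23(1-\theta_0)$. The diagonal block has the entries $d_i(\beta-\theta_1)$. These are nonnegative because $(1-u)\theta_1+u\beta=u(\theta_0+\beta)=2E(\beta)\le\beta$.
\item For $\beta\ge1$, it is diagonal with the positive entries $d_i(\beta-2E(1))$.
\end{itemize}

\emph{The run.} Put $w^{k+1}:=w^{\beta_k}$. For $\frac13<\beta<1$, the point $w^\beta$ has $\mathcal E=u\theta_0/2$ and $\mu=u$. So for every $\beta<1$ in the schedule and every $\beta'>0$,
\[
H_{\beta'}(w^\beta)=E(\beta)+(\beta'-\beta)E'(\beta)\ge E(\min\{\beta',1\}).
\]
The same lower bound holds at $w^0=0$. Since $H_{\beta_k}(w^{k+1})=E(\min\{\beta_k,1\})$, the descent condition is satisfied at every step.

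As long as $\beta_k<1$, we have $\|G(W^{k+1})\|^2\ge6^{-3/5}>\eout^2$. The run therefore continues until $\beta_k\ge1$, and then returns a cut of weight $1-6^{-3/5}$. Finally, $\frac65(1-6^{-3/5})<0.791$.
\end{proof}

\end{document}
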